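\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Exceptional sets for the second order risk of quadratic functional estimation in inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian sequence model with standard deviations $\epsilon i^\gamma$, Butucea and Meziani estimated $Q(\theta)=\sum\theta_i^2$ over ellipsoids. In the regular case their risk is at most the efficiency bound plus a positive second order term. We determine how far this term can be lowered at fixed signals, as $\epsilon\to0$. For ellipsoids with weights $i^\alpha$, $\alpha>\gamma+1/4$, we construct a uniformly efficient estimator whose risk is eventually \emph{below} the efficiency bound, unless $Q(\theta)$ lies in a set of Hausdorff dimension $2(4\gamma+1)/(4\alpha+4\gamma+1)$. No estimator has an exceptional set of values of smaller dimension. For weights $e^{\beta i^r}$, we prove their conjecture on the minimax second order constant, and we show that the least logarithmic dimension of the exceptional set is $(4\gamma+1)/(2r)$. In both cases, if $\eta(\epsilon)$ tends monotonically to $0$, a gain $\epsilon^2\eta(\epsilon)$ over the efficiency bound is possible outside a Lebesgue null set of values if and only if $\int_0\sqrt{\eta/\log(1/\eta)}\,d\epsilon/\epsilon<\infty$.
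\end{abstract}

\noindent{\bf Mathematics Subject Classifications 2020:} 62F12, 62G05, 62G20, 28A78

\smallskip
\noindent{\bf Key Words:} Gaussian sequence model, Hausdorff dimension, inverse problem, lower bounds, quadratic functional, second order risk, superefficiency.

\section{Introduction}

The data are
\begin{equation}\label{model}
Y_i=\theta_i+\epsilon\sigma_i\xi_i,\qquad i\ge1,
\end{equation}
with independent standard Gaussian $\xi_i$, a known noise level $\epsilon\in(0,1)$ and known $\sigma_i\ge1$. In an inverse problem the $\sigma_i$ are the reciprocals of the singular values of the operator. The quantity to be estimated is $Q(\theta)=\sum_i\theta_i^2$, and the signal lies in
$$
\Sigma=\Big\{\theta:\ \|\theta\|_a^2:=\sum_{i\ge1}a_i^2\theta_i^2\le L\Big\},\qquad 1\le a_1\le a_2\le\cdots,\quad L>0 .
$$
An estimator $\hQ$ is a family of measurable functions of the data, one for each $\epsilon$. The efficiency bound is $\epsilon^2v(\theta)$, where $v(\theta)=4\sum_i\sigma_i^2\theta_i^2$, and the \emph{second order risk} is
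$$
D_\epsilon(\hQ,\theta)=E_\theta\big[(\hQ-Q(\theta))^2\big]-\epsilon^2v(\theta).
$$

Butucea and Meziani~\cite{BM} studied this quantity for $\sigma_i=i^\gamma$ and a quadratic estimator with Pinsker weights. Its maximum over $\Sigma$ is of order $\epsilon^{16\alpha/(4\alpha+4\gamma+1)}$ when $a_i=i^\alpha$ with $\alpha>\gamma+1/4$. When $a_i=\exp(\beta i^r)$ with $0<r\le2$, it is equivalent to
\begin{equation}\label{Delta}
\Delta_\epsilon=\frac{2\epsilon^4}{4\gamma+1}\Big(\frac{\log(1/\epsilon)}{\beta}\Big)^{(4\gamma+1)/r}.
\end{equation}
They conjectured that these second order terms are sharp minimax.

A minimax lower bound produces one bad signal for each $\epsilon$. We ask at how many fixed signals a second order term must be paid, and what can be achieved at the others. For a function $\psi(\epsilon)$ of either sign, define the exceptional signals and the exceptional values of an estimator by
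\begin{align*}
\cB(\hQ,\psi)&=\{\theta\in\Sigma:\ D_\epsilon(\hQ,\theta)>\psi(\epsilon)\text{ for arbitrarily small }\epsilon\},\\
\cE(\hQ,\psi)&=\{Q(\theta):\ \theta\in\cB(\hQ,\psi)\}\subset[0,L/a_1^2].
\end{align*}
Thus, at every $\theta\in\Sigma$ with $Q(\theta)\notin\cE(\hQ,\psi)$, the risk is at most $\epsilon^2v(\theta)+\psi(\epsilon)$ for all small $\epsilon$.

\bigskip

The first order theory is well developed. For direct observations see Donoho and Nussbaum~\cite{DN}, Fan~\cite{Fan}, Laurent and Massart~\cite{LM} and Cai and Low~\cite{CL}. Lower bounds in inverse problems were proved by Butucea~\cite{But} and by Schluttenhofer and Johannes~\cite{SJ} in convolution models, and by Kroll~\cite{Kroll} in model~(\ref{model}). They give the order of the total risk, which is $\epsilon^2$ in the regular case, so they do not bound $D_\epsilon$.

Le Cam~\cite{LeCam} proved that, in regular parametric models, a gain by a constant factor over the efficiency bound is possible only on a null set; see Vovk~\cite{Vovk} for the history. Brown, Low and Zhao~\cite{BLZ} showed that in function estimation every point can be a point of superefficiency. In finite dimension, terms of order $\epsilon^4$ are the subject of the second order minimax and admissibility theory of Levit~\cite{Levit}, Bickel~\cite{Bickel} and Ghosh and Sinha~\cite{GS}. We know of no earlier determination of the size of the sets $\cE(\hQ,\psi)$.

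\bigskip

We show that, for $a_i=i^\alpha$, $\sigma_i=i^\gamma$ and $\alpha>\gamma+1/4$,
$$
\min_{\hQ}\ \dim\cE(\hQ,0)=\frac{2(4\gamma+1)}{4\alpha+4\gamma+1},
$$
where $\dim$ is the Hausdorff dimension. The second order term can therefore be removed for almost all values of the functional, and the dimension of the remaining set rises to $1$ as $\alpha$ decreases to $\gamma+1/4$. This is a case of a formula valid for all sequences satisfying condition~(\ref{dstar}) below, which allows severely ill-posed problems with sufficiently smooth signals. For super-smooth signals we prove that (\ref{Delta}) is sharp minimax and we find the size of the exceptional set on a logarithmic scale. Finally, under~(\ref{dstar}), an integral test tells how far below the efficiency bound one can go for almost all values. We do not treat $\alpha\le\gamma+1/4$, nor the minimax constant for polynomial weights.

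The dimension lower bounds combine the inequality of Bhattacharyya~\cite{Bha}, the differential inequality method of Hodges and Lehmann~\cite{HL} and the squared sine prior of~\cite{Levit,Bickel}. We apply these along a diffusion, which gives an inequality without remainder. The covering and Cantor set arguments are modelled on the theorems of Jarn\'{\i}k and Khintchine in Diophantine approximation; see~\cite{Fal,Har}.

Section~\ref{results} contains the estimator and the theorems, and Section~\ref{proofs} their proofs. Two lemmas on functions of one variable are in the Appendix.

\section{Estimation procedure and results}\label{results}

Put $V_n=\sum_{i\le n}\sigma_i^4$. We assume throughout that
\begin{equation}\label{dstar}
d_*:=\limsup_{n\to\infty}\frac{2\log V_n}{\log(a_n^4V_n)}<1 .
\end{equation}
The main examples, with $\gamma\ge0$ and $b,\beta,r>0$, are the following.
\begin{center}
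\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
$\sigma_i$ & $a_i$ & $d_*$ & condition (\ref{dstar})\\ \hline
$i^\gamma$ & $i^\alpha$ & $2(4\gamma+1)/(4\alpha+4\gamma+1)$ & $\alpha>\gamma+1/4$\\
$i^\gamma$ & $e^{\beta i^r}$ & $0$ & always\\
$e^{bi^r}$ & $e^{\beta i^r}$ & $2b/(\beta+b)$ & $\beta>b$
\end{tabular}
\end{center}
The last line includes the noise $\sigma_i=e^{i^2}$ singled out in~\cite{BM}. Under~(\ref{dstar}) we have $\bar v:=\sup_\Sigma v<\infty$; see~(\ref{growth}). The random variable
$$
X=Q(\theta)+2\epsilon\sum_{i\ge1}\sigma_i\theta_i\xi_i
$$
is Gaussian with mean $Q(\theta)$ and variance $\epsilon^2v(\theta)$. We call $\hQ$ \emph{uniformly efficient} if $\sup_\Sigma E_\theta(\hQ-X)^2=o(\epsilon^2)$. This implies $\sup_\Sigma|D_\epsilon(\hQ,\theta)|=o(\epsilon^2)$.

We start from the projection estimators, and set
$$
\tQ_W=\sum_{i\le W}(Y_i^2-\epsilon^2\sigma_i^2),\qquad
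\rho_\epsilon=\min_{W\ge1}\big(2\epsilon^4V_W+L^2a_{W+1}^{-4}\big).
$$
Write $\tQ$ for $\tQ_W$ with a minimizing $W$. Given $s\in[0,1)$ and $\epsilon$ small, let $g=\rho_\epsilon+\epsilon^{4-2s}$ and $\lambda=\log\log(1/\epsilon)$. Let $N=N_\epsilon$ be the power of two with $\lambda\sqrt g/\epsilon^2\le N<2\lambda\sqrt g/\epsilon^2$. Our estimator moves $\tQ$ slightly towards the centre of the dyadic cell that contains it:
\begin{equation}\label{est}
\hQ=\tQ-\frac{\lambda g}{\epsilon^2}\big(\tQ-c_N(\tQ)\big),\qquad c_N(x)=\frac{\lfloor Nx\rfloor+1/2}{N}.
\end{equation}
Below, minima and infima are over all estimators. A subset of $\Sigma$ is called residual if it contains a dense $G_\delta$ subset of $(\Sigma,\|\cdot\|_a)$.

\begin{theorem}\label{th1}
Assume (\ref{dstar}).

\noindent(i) For $0\le s<1$,
$$
\min_{\hQ}\ \dim\cE(\hQ,-\epsilon^{4-2s})=\max(d_*,s).
$$
(ii) If $\psi=0$, or if $\psi=\epsilon^{4-2s}$ with $0\le s<d_*$, then
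$$
\min_{\hQ}\ \dim\cE(\hQ,\psi)=d_*,
$$
and $\cB(\hQ,\psi)$ is residual for every estimator.

\noindent The estimator (\ref{est}) is uniformly efficient. It attains the minimum in (i), and with $s=0$ it attains all the minima in (ii).
\end{theorem}

For polynomial weights, $\epsilon^{4-2d_*}$ is the second order rate of~\cite{BM}. For $s>d_*$ the set $\cE(\tQ,\epsilon^{4-2s})$ is empty, by~(\ref{rate}). So any improvement of their exponent creates an exceptional set of dimension at least $d_*$. With an exceptional set of that same dimension, one can reverse the sign of their term and have a risk of at most
$$
4\epsilon^2\sum_{i\ge1}\sigma_i^2\theta_i^2-\epsilon^{\frac{16\alpha}{4\alpha+4\gamma+1}}
$$
for all small $\epsilon$. How small $\epsilon$ must be depends on $\theta$, so there is no conflict with minimax lower bounds. Unlike Hodges' estimator, (\ref{est}) loses nothing at first order, even uniformly.

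\bigskip

For super-smooth signals $d_*=0$, and a finer scale is needed. The logarithmic dimension $\dim_{\log}$ of a set is the infimum of the $p>0$ for which its Hausdorff measure with gauge $(\log(1/x))^{-p}$ is zero.

\begin{theorem}\label{th2}
Let $\sigma_i=i^\gamma$ and $a_i=\exp(\beta i^r)$, with $\gamma\ge0$ and $\beta,r>0$, and let $\Delta_\epsilon$ be given by (\ref{Delta}). Then
\begin{equation}\label{minimax}
\inf_{\hQ}\sup_{\theta\in\Sigma}D_\epsilon(\hQ,\theta)=\Delta_\epsilon(1+o(1)).
\end{equation}
Moreover, for every real $c<1$, the set $\cB(\hQ,c\Delta_\epsilon)$ is residual for every estimator, and
$$
\min_{\hQ}\ \dim_{\log}\cE(\hQ,c\Delta_\epsilon)=\frac{4\gamma+1}{2r}.
$$
The minimum is attained by (\ref{est}) with $s=0$.
\end{theorem}

Formula (\ref{minimax}) is the conjecture of~\cite{BM} in the super-smooth case. The rest of the theorem says that their constant cannot be lowered at a generic signal in the sense of Baire, although it can be replaced by any negative number outside a set of values of Hausdorff dimension zero.

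\bigskip

If any Lebesgue null set of values may be discarded, the gain can be brought within logarithmic factors of $\epsilon^2$.

\begin{theorem}\label{th3}
Assume (\ref{dstar}). Let $\eta:(0,1)\to(0,1/2]$ be nondecreasing with $\eta(0+)=0$, and put
$$
J(\eta)=\int_0^1\sqrt{\frac{\eta(\epsilon)}{\log(1/\eta(\epsilon))}}\ \frac{d\epsilon}{\epsilon}.
$$
(i) If $J(\eta)<\infty$, there is a uniformly efficient estimator for which $\cE(\hQ,-\epsilon^2\eta)$ is Lebesgue null.

\noindent(ii) If $J(\eta)=\infty$, then for every estimator $\cE(\hQ,-\epsilon^2\eta)$ contains almost every point of $[0,L/a_1^2]$.
\end{theorem}

For example, the eventual bound
$$
E_\theta\big[(\hQ-Q(\theta))^2\big]\le4\epsilon^2\sum_{i\ge1}\sigma_i^2\theta_i^2-\frac{\epsilon^2}{\log^2(1/\epsilon)\,(\log\log(1/\epsilon))^{\nu}}
$$
can be achieved for all $\theta\in\Sigma$ with $Q(\theta)$ outside a null set if and only if $\nu>1$. The test does not depend on the operator or on the ellipsoid. It is an exact quantitative form of Le Cam's theorem for this problem.

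In case (i), the exceptional signals have probability zero under any prior for which $\theta_1$ has a density given the other coordinates. The proof of (ii) uses only signals on the first coordinate axis.

\section{Proofs}\label{proofs}

Constants $C$ may change from line to line and never depend on $\epsilon$. We identify $\R^n$ with the signals that vanish after index $n$, and we write $e_1=(1,0,0,\dots)$.

Let $d_*<s_1<1$. By (\ref{dstar}), for all large $n$,
\begin{equation}\label{growth}
a_n^4\ge V_n^{2/s_1-1},\qquad \sigma_n^2/a_n^2\le V_n^{1-1/s_1}.
\end{equation}
Since $V_n\ge n$, we get $\sigma_n/a_n\to0$ and $v(\theta)\le C\|\theta\|_a^2$. If $W$ is the largest integer with $V_W\le\epsilon^{-2s_1}$, then (\ref{growth}) gives, for small $\epsilon$,
\begin{equation}\label{rate}
\rho_\epsilon\le2\epsilon^4V_W+L^2a_{W+1}^{-4}\le(2+L^2)\epsilon^{4-2s_1},\qquad
\sup_{i>W}\sigma_i^2/a_i^2\le\epsilon^{2-2s_1}.
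\end{equation}
For any $W$, the estimator $\tQ_W$ has bias $-\sum_{i>W}\theta_i^2$ and variance $4\epsilon^2\sum_{i\le W}\sigma_i^2\theta_i^2+2\epsilon^4V_W$, and
\begin{equation}\label{lin}
E_\theta(\tQ_W-X)^2=2\epsilon^4V_W+\Big(\sum_{i>W}\theta_i^2\Big)^2+4\epsilon^2\sum_{i>W}\sigma_i^2\theta_i^2 .
\end{equation}
Hence $D_\epsilon(\tQ,\theta)\le\rho_\epsilon=o(\epsilon^2)$ on $\Sigma$. The minimizing $W$ tends to infinity, so (\ref{lin}) shows that $\tQ$ is uniformly efficient.

\bigskip

The next three lemmas give the lower bounds of Theorems~\ref{th1} and~\ref{th2}. Projecting an estimator onto $[0,L]$ does not increase its risk on $\Sigma$. In all lower bounds we therefore assume $0\le\hQ\le L$, and we write $D_\epsilon(\theta)$ for $D_\epsilon(\hQ,\theta)$. This function is defined whenever $\|\theta\|_a<\infty$. It is continuous for $\|\cdot\|_a$, because the total variation distance between the laws of the data under $\theta$ and $\theta'$ is at most $\|\theta-\theta'\|_a/\epsilon$.

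\begin{lemma}\label{diffusion}
Let $W\ge1$, $T>0$ and $\theta\in\R^W$, and let $\zeta$ be a standard Gaussian vector of $\R^W$. Define $\Theta_t=\Theta_t(\theta,\zeta)\in\R^W$ by
$$
\Theta_{t,i}=e^{\sigma_i^2t}\theta_i+\epsilon\sigma_i\Big(\frac{e^{2\sigma_i^2t}-1}{2}\Big)^{1/2}\zeta_i .
$$
Then
$$
\int_0^TE\big[D_\epsilon(\Theta_t)\big]\,\frac2T\sin^2\frac{\pi t}{T}\,dt\ \ge\ \Lambda:=2\epsilon^4V_W-\frac{16\pi^2\epsilon^4}{T^2}.
$$
\end{lemma}

\begin{proof}
The bias $b(\theta)=E_\theta\hQ-Q(\theta)$ is smooth on $\R^W$, and it and its derivatives have polynomial growth. Let
$$
\mathcal G=\sum_{i\le W}\Big(\sigma_i^2\theta_i\,\partial_i+\tfrac12\epsilon^2\sigma_i^4\,\partial_i^2\Big).
$$
For $\theta\in\R^W$ we have $\tQ_W-Q(\theta)=\sum_{i\le W}\{2\epsilon\sigma_i\theta_i\xi_i+\epsilon^2\sigma_i^2(\xi_i^2-1)\}$. Differentiating the Gaussian density gives $E_\theta[\hQ\xi_i]=\epsilon\sigma_i\partial_iE_\theta\hQ$ and $E_\theta[\hQ(\xi_i^2-1)]=\epsilon^2\sigma_i^2\partial_i^2E_\theta\hQ$. Therefore
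$$
\Cov_\theta(\hQ,\tQ_W)=2\epsilon^2\mathcal G(Q+b),\qquad
\Var_\theta\tQ_W=2\epsilon^2\mathcal GQ=\epsilon^2v+2\epsilon^4V_W .
$$
Since $\Var\hQ\ge2\Cov(\hQ,\tQ_W)-\Var\tQ_W$, we obtain
$$
D_\epsilon\ge2\epsilon^4V_W+b^2+4\epsilon^2\mathcal Gb\qquad\text{on }\R^W.
$$
Now $\Theta_t$ has the law at time $t$ of the diffusion $d\Theta_i=\sigma_i^2\Theta_i\,dt+\epsilon\sigma_i^2\,dB_i$ started at $\theta$, whose generator is $\mathcal G$. So $m(t)=E[b(\Theta_t)]$ satisfies $m'(t)=E[\mathcal Gb(\Theta_t)]$, and by Jensen's inequality
$$
E[D_\epsilon(\Theta_t)]\ge2\epsilon^4V_W+m(t)^2+4\epsilon^2m'(t).
$$
With $\phi(t)=\sqrt{2/T}\sin(\pi t/T)$, an integration by parts yields
$$
\int_0^T(m^2+4\epsilon^2m')\phi^2=\int_0^T(m\phi-4\epsilon^2\phi')^2-16\epsilon^4\int_0^T\phi'^2\ge-\frac{16\pi^2\epsilon^4}{T^2},
$$
and the lemma follows.
\end{proof}

Let $W=W(\epsilon)$ and $T=T(\epsilon)$ be defined on a set $\mathcal S$ of noise levels accumulating at $0$. We call $(W,T)$ \emph{admissible for $\psi$} if, as $\epsilon\to0$ in $\mathcal S$,
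\begin{equation}\label{adm}
\begin{gathered}
W\to\infty,\qquad T\sqrt{V_W}=O(1),\qquad T\ge\epsilon\log(1/\epsilon),\\
\epsilon^2a_W^2\sqrt{V_W}\,\log^2(1/\epsilon)\to0,\qquad \Lambda\ge\psi(\epsilon)+\epsilon^4 .
\end{gathered}
\end{equation}
These conditions imply that $T\to0$, that $W\le V_W=O(\epsilon^{-2})$ and that $\Lambda$ is bounded.

\begin{lemma}\label{segment}
Let $(W,T)$ be admissible for $\psi$, and let $n\ge1$, $\delta>0$ and $\kappa>0$. There is a constant $C_n$ such that the following holds for all small $\epsilon\in\mathcal S$. For every estimator and every $\theta\in\Sigma\cap\R^n$, there is a closed segment of $\R^W$, parallel to $e_1$ and of Euclidean length $\epsilon^{1+\kappa}$, all of whose points $\theta'$ satisfy
$$
\|\theta'-\theta\|_a\le\delta,\qquad|Q(\theta')-Q(\theta)|\le C_nT,\qquad D_\epsilon(\theta')>\psi(\epsilon).
$$
\end{lemma}

\begin{proof}
Put $l=\epsilon^{1+\kappa/2}$. For $0\le y\le1$ and $0\le t\le T$, consider
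$$
\theta'(y)=\Theta_t(\theta+yle_1,\zeta)=\Theta_t(\theta,\zeta)+yle^{\sigma_1^2t}e_1 .
$$
Since $\sigma_i^2T\le T\sqrt{V_W}=O(1)$ for $i\le W$, the random part $Z$ of $\Theta_t$ satisfies $|Z_i|\le C\epsilon\sigma_i^2\sqrt T|\zeta_i|$. Let $\Omega=\{\max_{i\le W}|\zeta_i|\le\log(1/\epsilon)\}$. On $\Omega$, (\ref{adm}) gives
$$
\|Z\|_a^2\le C\epsilon^2Ta_W^2V_W\log^2(1/\epsilon)\to0,\qquad
Q(Z)\le C\epsilon^2TV_W\log^2(1/\epsilon)\le CT .
$$
Also on $\Omega$, each of the first $n$ coordinates of $\theta'(y)$ differs from that of $\theta$ by $O(T)$, and the other coordinates are those of $Z$. So the first two inequalities of the lemma hold on $\Omega$, for all $t$ and $y$.

The probability of $\Omega^c$ is smaller than any power of $\epsilon$. Moreover $|D_\epsilon|\le C(1+\|\cdot\|_a^4)$, so $D_\epsilon(\theta'(y))$ has a bounded second moment. Hence $\Omega^c$ contributes $o(\epsilon^4)$ to $E[D_\epsilon(\theta'(y))-\Lambda]$. Apply Lemma~\ref{diffusion} to each starting point $\theta+yle_1$ and average over $y$. We find a time $t$ and a value of $\zeta$ in $\Omega$ such that
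$$
f(y)=D_\epsilon(\theta'(y))-\psi(\epsilon)-\epsilon^4/2\qquad\text{satisfies}\qquad\int_0^1f\ge0 .
$$

For a bounded statistic $U$ we have $|\partial_1^jE_\theta U|\le\sqrt{j!}\,\epsilon^{-j}\sup|U|$. Since $D_\epsilon=E_\theta\hQ^2-2QE_\theta\hQ+Q^2-\epsilon^2v$, it follows that $|f^{(m)}|\le C(l/\epsilon)^m=C\epsilon^{\kappa m/2}$ on $[0,1]$ for each fixed $m\ge1$. Fix $m\ge10/\kappa$. By Taylor's formula there is a polynomial $P$ of degree less than $m$ with $f\le P\le f+C\epsilon^5$ on $[0,1]$. As $\int_0^1P\ge0$, the equivalence of norms in finite dimension gives
$$
\max_{[0,1]}P\ge\int_0^1P_+\ge\frac12\int_0^1|P|\ge c_m\max_{[0,1]}|P'|,
$$
with $c_m\in(0,1/2]$ depending only on $m$. Thus $P\ge0$ on a subinterval of length $c_m$. There $f>-\epsilon^4/2$, that is, $D_\epsilon(\theta'(y))>\psi(\epsilon)$. The corresponding segment has length at least $c_ml\ge\epsilon^{1+\kappa}$.
\end{proof}

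By a gauge we mean a continuous increasing function $h$ on some $[0,x_0]$, with $h(0)=0$ and $h(x)/x$ nonincreasing.

\begin{lemma}\label{cantor}
Let $(W,T)$ be admissible for $\psi$. For every estimator, $\cB(\hQ,\psi)$ is residual. If $h$ is a gauge and $h(\epsilon^{1+\kappa})/T\to\infty$ along $\mathcal S$ for some $\kappa>0$, then $\cE(\hQ,\psi)$ has positive Hausdorff $h$-measure.
\end{lemma}

\begin{proof}
Finitely supported signals with $\|\theta\|_a^2<L$ are dense in $\Sigma$. By Lemma~\ref{segment}, the relatively open set $\bigcup_{\epsilon<1/j}\{\theta\in\Sigma:D_\epsilon(\theta)>\psi(\epsilon)\}$ is then dense for each $j$. This proves the first claim.

Let $U_0=\{\|\theta\|_a^2<L,\ \theta_1>\sqrt L/(2a_1)\}$. Along a segment of $U_0$ parallel to $e_1$, the function $Q$ increases with slope at least $\sqrt L/a_1$. We construct noise levels $\epsilon_k\downarrow0$ in $\mathcal S$ and generations of segments. Generation $0$ is one segment of $U_0\cap\R^1$, whose image under $Q$ has length $w_0\le x_0$. Generation $k\ge1$ will be a finite family of closed segments parallel to $e_1$, lying in some $\R^n$ and in the open set
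$$
U_k=U_0\cap\{D_{\epsilon_k}>\psi(\epsilon_k)\}.
$$
Their images under $Q$ will be disjoint intervals of length $w_k=\epsilon_k^{1+\kappa}$. Let $m_k$ be the reciprocal of the number of these intervals.

Given generation $k$, choose $\delta_k>0$ such that the closed $2\delta_k$-neighbourhoods of its segments lie in $U_k$, with $\delta_k\le\delta_{k-1}/2$ if $k\ge1$. Take $\epsilon=\epsilon_{k+1}\in\mathcal S$ small. Cut every interval of generation $k$ into cells of a common length $\ell_{k+1}\in[3C_nT,6C_nT]$. For each cell, apply Lemma~\ref{segment}, with $\delta_k$ and $\kappa/2$, to the point of the parent segment that $Q$ maps to the centre of the cell. The resulting segment lies in $U_{k+1}$, and its image lies in the interior of the cell. By the slope bound we may shorten it so that its image has length exactly $w_{k+1}$. This defines generation $k+1$. By the hypothesis on $h$, we can take $\epsilon_{k+1}$ so small that
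$$
m_{k+1}=m_k\ell_{k+1}/w_k\le h(w_{k+1}).
$$

Let $\mathcal C$ be the set of points that belong to an interval of every generation. A point $x\in\mathcal C$ determines a chain of segments $S_1,S_2,\dots$. Let $\theta^{(k)}\in S_k$ be the point from which $S_{k+1}$ was produced. Then $\|\theta^{(k+1)}-\theta^{(k)}\|_a\le\delta_k$, so $\theta^{(k)}$ converges to some $\theta$ with $\|\theta-\theta^{(k)}\|_a\le2\delta_k$. This $\theta$ lies in every $U_k$, and $Q(\theta)=x$. Hence $\mathcal C\subset\cE(\hQ,\psi)$.

Let $\mu$ be the probability on $\mathcal C$ giving mass $m_k$ to each interval of generation $k$. An interval of length $x\in[w_{k+1},w_k)$, $k\ge1$, meets the interiors of at most $x/\ell_{k+1}+2$ cells of length $\ell_{k+1}$. Its mass is therefore at most
$$
x\,m_k/w_k+2m_{k+1}\le x\,h(w_k)/w_k+2h(w_{k+1})\le3h(x).
$$
So any cover of $\mathcal C$ by intervals of lengths $x_j<w_1$ has $\sum_jh(x_j)\ge1/3$.
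\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Upper bounds.} Let $\hQ$ be the estimator (\ref{est}) and $u=\lambda g/\epsilon^2$. By (\ref{rate}), $u\to0$. Also $|\hQ-\tQ|\le u/(2N)\le\sqrt g/2=o(\epsilon)$, so $\hQ$ is uniformly efficient.

Fix $\theta\in\Sigma$ and write $Q=Q(\theta)$, $v=v(\theta)$. The variable $\overline Q=\tQ-u(\tQ-c_N(Q))$ satisfies
$$
\overline Q-Q=(1-u)(\tQ-Q)+u(c_N(Q)-Q).
$$
Its variance is at most $(1-u)\epsilon^2v+g$, and its bias is at most $3\sqrt g/2$ in absolute value. Hence $E_\theta(\overline Q-Q)^2\le\epsilon^2v+(4-\lambda v)g$.

Put $w=\epsilon\log^2(1/\epsilon)$ and suppose that $\dist(Q,\Z/N)\ge w$. Then $\hQ=\overline Q$ unless $|\tQ-Q|\ge w$. A polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_p\le(p-1)\|P\|_2$ for $p\ge2$ (hypercontractivity, see~\cite[Chapter 5]{Jan}). Thus $\|\hQ-Q\|_4=O(\epsilon)$, and with $p=\log(1/\epsilon)$ we get $P_\theta(|\tQ-Q|\ge w)\le(C/p)^p$. By the Cauchy--Schwarz inequality this event contributes $o(\epsilon^4)=o(g)$ to the risk. So, for small $\epsilon$,
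$$
D_\epsilon(\hQ,\theta)\le(5-\lambda v)g\qquad\text{if }\dist(Q,\Z/N)\ge w .
$$
Let $\mathcal N$ be the set of $x\in[0,L]$ such that $\dist(x,\Z/N_\epsilon)<\epsilon\log^2(1/\epsilon)$ for arbitrarily small $\epsilon$. It contains $0$, so $Q(\theta)\notin\mathcal N$ implies $v(\theta)>0$. Therefore
\begin{equation}\label{gain}
D_\epsilon(\hQ,\theta)/g\to-\infty\qquad\text{for all }\theta\in\Sigma\text{ with }Q(\theta)\notin\mathcal N .
\end{equation}
In particular $\cE(\hQ,-\epsilon^{4-2s})\subset\mathcal N$.

By (\ref{rate}), $\lambda\le N\le\epsilon^{-\max(d_*,s)-o(1)}$. Hence, for $s_1>\max(d_*,s)$, we have $2w\le N^{-1/s_1}$ when $\epsilon$ is small. Every point of $\mathcal N$ thus belongs, for infinitely many $j$, to one of $O(2^j)$ intervals of length $2^{-j/s_1}$ centred on $2^{-j}\Z$. Since $\sum_j2^j2^{-jp/s_1}<\infty$ for $p>s_1$, we get $\dim\mathcal N\le\max(d_*,s)$. This is the upper bound in (i). The set $\cE(\hQ,\psi)$ shrinks when $\psi$ increases, so the case $s=0$ gives the upper bounds in (ii).

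\smallskip
\emph{Lower bounds.} Let $0\le s<s_1<s_2<d_*$. For infinitely many $W$ we have $a_W^4V_W\le V_W^{2/s_2}$. For these $W$, put $\epsilon=V_W^{-1/(2s_1)}$ and $T=4\pi\epsilon^{s_1}$. Then
$$
T\sqrt{V_W}=4\pi,\qquad\epsilon^2a_W^2\sqrt{V_W}\le\epsilon^{2-2s_1/s_2},\qquad\Lambda=\epsilon^{4-2s_1}.
$$
So $(W,T)$ is admissible for $\psi=\epsilon^{4-2s}$, and hence for every smaller $\psi$. Lemma~\ref{cantor} applies with $h(x)=x^p$ for any $0<p<s_1$, if $\kappa$ is small. Letting $s_1\uparrow d_*$ proves (ii) and the lower bound $d_*$ in (i), when $d_*>0$.

If $d_*=0$, only the residuality of $\cB(\hQ,0)$ needs proof. Take $T=4\pi/\sqrt{V_W}$, so that $\Lambda=\epsilon^4V_W$, and let $W\to\infty$ slowly enough for (\ref{adm}) to hold.

Finally let $0<s<1$ and $T=4\pi\epsilon^s$, so that $\Lambda=2\epsilon^4V_W-\epsilon^{4-2s}$. If $W\to\infty$ slowly enough, $(W,T)$ is admissible for $\psi=-\epsilon^{4-2s}$. Lemma~\ref{cantor} with $h(x)=x^p$, $p<s$, gives the lower bound $s$ in (i).
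\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Put $q=4\gamma+1$, so that $V_W\sim W^q/q$. For $W=\lceil(\log(1/\epsilon)/\beta)^{1/r}\rceil$ we have $a_{W+1}^{-4}\le\epsilon^4$. Hence $\sup_\Sigma D_\epsilon(\tQ,\theta)\le\rho_\epsilon\le\Delta_\epsilon(1+o(1))$.

Given $c<1$, take $\chi\in(0,1)$ and set, for all small $\epsilon$,
$$
W=\Big\lfloor\Big(\frac{(1-\chi)\log(1/\epsilon)}{\beta}\Big)^{1/r}\Big\rfloor,\qquad T=\frac{4\pi}{\sqrt{\chi V_W}} .
$$
Then $\epsilon^2a_W^2\le\epsilon^{2\chi}$ and
$$
\Lambda=(2-\chi)\epsilon^4V_W\sim(1-\chi/2)(1-\chi)^{q/r}\Delta_\epsilon .
$$
For $\chi$ small, $(W,T)$ is thus admissible for $c\Delta_\epsilon$. Lemma~\ref{segment} with $\theta=0$ and $\delta=\sqrt L$ shows that, for all small $\epsilon$, every estimator has $\sup_\Sigma D_\epsilon>c\Delta_\epsilon$. This proves (\ref{minimax}), and also $\rho_\epsilon\sim\Delta_\epsilon$.

Since $T$ is of order $(\log(1/\epsilon))^{-q/(2r)}$, Lemma~\ref{cantor} applies with $h(x)=(\log(1/x))^{-p}$ for every $0<p<q/(2r)$. This gives residuality and the lower bound on $\dim_{\log}$.

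For the estimator (\ref{est}) with $s=0$ we have $g\sim\Delta_\epsilon$, so (\ref{gain}) gives $\cE(\hQ,c\Delta_\epsilon)\subset\mathcal N$. Now $N=(\log(1/\epsilon))^{q/(2r)+o(1)}$. For $s_1>q/(2r)$ and small $\epsilon$, it follows that $2\epsilon\log^2(1/\epsilon)\le\exp(-N^{1/s_1})$. So every point of $\mathcal N$ belongs, for infinitely many $j$, to one of $O(2^j)$ intervals of length $\exp(-2^{j/s_1})$ centred on $2^{-j}\Z$. The gauge $(\log(1/x))^{-p}$ equals $2^{-jp/s_1}$ at this length, and $\sum_j2^j2^{-jp/s_1}<\infty$ for $p>s_1$. Hence $\dim_{\log}\mathcal N\le q/(2r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
The function $F(x)=\sqrt{x/\log(1/x)}$ is increasing on $(0,1)$. So $J(\eta)$ is finite if and only if $\sum_kF(\eta(2^{-k}))$ is.

\smallskip
\emph{(i) Construction.} We replace the sawtooth in (\ref{est}) by a trigonometric polynomial, chosen so that the loss is confined to intervals shorter than $\epsilon$. For $k\ge2$ put $\eta_k=\max(\eta(2^{-k}),k^{-4})$. Then $\sum F(\eta_k)<\infty$. Choose $\lambda_k\to\infty$ with $1\le\lambda_k\le\eta_k^{-1/4}$ and $\sum\lambda_kF(\eta_k)<\infty$. For $k$ large and $2^{-k-1}<\epsilon\le2^{-k}$, set
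$$
\tau=\lambda_k\sqrt{\eta_k},\qquad N=2^k\tau,\qquad
n=\Big\lfloor\frac1\tau\sqrt{\frac{\log(1/\tau)}{\bar v}}\Big\rfloor,\qquad\omega=\frac{\epsilon^2N}{\lambda_k}.
$$
The first three quantities depend on $k$ only. Note that $k^{-2}\le\tau\le\eta_k^{1/4}$ and $\tau/2<\epsilon N\le\tau$.

Let $K_n(x)=1+2\sum_{j=1}^nc_j\cos jx$ be the kernel of Lemma~\ref{kernel}, and write $\langle\cdot\rangle$ for the mean over a period. For $y\in[0,\bar v]$ define
$$
G_y(x)=2\sum_{j=1}^nc_j\,e^{j^2\epsilon^2N^2y/2}\,\frac{\sin jx}{j}.
$$
The factor $e^{j^2\epsilon^2N^2y}$ is at most $e^{\bar v}$ for $j\le1/\tau$, and at most $1/\tau$ for $j\le n$. As $|c_j|\le3$, we get $\langle G_y^2\rangle\le M:=36(e^{\bar v}+1)$. Put
$$
\Gamma_y(x)=G_y(x)-\frac1{2M}\int_0^x\big(G_y^2-\langle G_y^2\rangle\big).
$$
The second term is periodic and bounded by $\pi$, so
\begin{equation}\label{Gamma}
\Gamma_y^2\le2G_y^2+2\pi^2,\qquad\Gamma_y'\le G_y'-\frac{G_y^2}{2M}+\frac12 .
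\end{equation}
Fix $s_1\in(d_*,1)$ and take $W$ as in (\ref{rate}). The estimator is
$$
\hQ=\tQ_W+\omega\,\Gamma_{\hat v}(N\tQ_W),\qquad\hat v=\min\Big(\bar v,\ 4\sum_{i\le W}\sigma_i^2Y_i^2\Big).
$$
By (\ref{rate}) and (\ref{lin}), $\|\tQ_W-X\|_2=O(\epsilon^{2-s_1})$ uniformly on $\Sigma$. Also $\omega\sup|\Gamma_y|\le C\epsilon\sqrt\tau\log n=o(\epsilon)$. Hence $\hQ$ is uniformly efficient.

\smallskip
\emph{(i) Risk.} Fix $\theta\in\Sigma$, $\theta\ne0$, and write $Q=Q(\theta)$, $v=v(\theta)$. From
$$
4\sum_{i\le W}\sigma_i^2Y_i^2-v=8\epsilon\sum_{i\le W}\sigma_i^3\theta_i\xi_i+4\epsilon^2\sum_{i\le W}\sigma_i^4\xi_i^2-4\sum_{i>W}\sigma_i^2\theta_i^2
$$
we get $\|\hat v-v\|_2\le C(\epsilon\sqrt{V_W}+\epsilon^2V_W+\epsilon^{2-2s_1})=O(\epsilon^{1-s_1})$. The partial derivatives of $\Gamma_y(x)$ in $x$ and $y$ are $O(k^C)$, while $\omega\le\epsilon$ and $\omega N\le1$. So the variable $Q^*=X+\omega\Gamma_v(NX)$ satisfies $\|\hQ-Q^*\|_2=O(k^C\epsilon^{2-s_1})$. Since $\|Q^*-Q\|_2=O(\epsilon)$, the mean squared errors of $\hQ$ and $Q^*$ differ by $O(k^C\epsilon^{3-s_1})=o(\epsilon^2\eta_k)$.

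Gaussian integration by parts gives
$$
E(Q^*-Q)^2-\epsilon^2v=\omega^2E\big[\Gamma_v^2(NX)+2\lambda_kv\,\Gamma_v'(NX)\big].
$$
As $E\cos(jNX)=e^{-j^2\epsilon^2N^2v/2}\cos(jNQ)$, we have $E[G_v'(NX)]=K_n(NQ)-1$. Once $\lambda_kv\ge2M$, the terms in $G_v^2$ coming from (\ref{Gamma}) have a nonpositive sum, and
$$
E(Q^*-Q)^2-\epsilon^2v\le\omega^2\big(2\pi^2-\lambda_kv+2\lambda_kv\,K_n(NQ)\big).
$$
Now $\omega^2\ge\epsilon^2\eta_k/4$ and $\lambda_kv\to\infty$. For large $k$ we conclude that $D_\epsilon(\hQ,\theta)\le-\epsilon^2\eta_k\le-\epsilon^2\eta(\epsilon)$ whenever $K_n(NQ)\le0$.

By Lemma~\ref{kernel}, and because $N\to\infty$, the set $\{x\in[0,L]:K_n(Nx)>0\}$ has measure $O(1/n)=O(\lambda_kF(\eta_k))$. These measures are summable, and the Borel--Cantelli lemma proves (i).

\smallskip
\emph{(ii)} Now let $\epsilon=2^{-k}$ and $\eta_k=\eta(2^{-k})$. We keep only the large $k$ for which $\eta_k\ge k^{-4}$; the series $\sum F(\eta_k)$ still diverges along them. Fix $I=[y_0,y_1]\subset(0,\sqrt L/a_1]$ and consider the signals $ye_1$, $y\in I$. Put $A=A_k=10\sigma_1y_1/\sqrt{\eta_k}$, which is $O(k^2)$. Place in $I$ as many consecutive cells of length $\ell_k=4A\sigma_1\epsilon$ as possible.

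In the cell with centre $\bar y$, write $y=\bar y+\epsilon\sigma_1\mu$ with $|\mu|\le2A$. Then $(Y_1-\bar y)/(\epsilon\sigma_1)$ has law $N(\mu,1)$, and the other observations are pure noise. Let $\hat\mu$ be the projection onto $[-2A,2A]$ of
$$
E\Big[\frac{\hQ-\bar y^2}{2\bar y\epsilon\sigma_1}\ \Big|\ Y_1\Big],
$$
and let $R(\mu)=E(\hat\mu-\mu)^2$. Since $y^2=\bar y^2+2\bar y\epsilon\sigma_1\mu+\epsilon^2\sigma_1^2\mu^2$, the Jensen and Minkowski inequalities give
$$
\|\hQ-y^2\|_2\ge2\bar y\epsilon\sigma_1\sqrt{R(\mu)}-4\epsilon^2\sigma_1^2A^2 .
$$
By Lemma~\ref{normal}, the cell contains an interval of length $w_k=c_0\sigma_1\epsilon/\sqrt{\log A_k}$ on which $R>1-11/A^2$. Recall that $v(ye_1)=4\sigma_1^2y^2$ and that $\bar y=y+O(\epsilon A)$. On this interval, for $k$ large,
$$
D_\epsilon(ye_1)\ge-\frac{44\sigma_1^2y_1^2\epsilon^2}{A^2}-C\epsilon^3A^2
=-0.44\,\epsilon^2\eta_k-C\epsilon^3A^2>-\epsilon^2\eta_k .
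$$

Let $H_k$ be the union of these intervals, one per cell, and let $p_k=w_k/\ell_k$. Then $p_k$ is of exact order $F(\eta_k)$, so $\sum p_k=\infty$. Writing $|\cdot|$ for Lebesgue measure, we have $|H_k|\le|I|p_k$ and $|H_k|\sim|I|p_k$. For $m>k$, an interval of $H_k$ meets at most $w_k/\ell_m+2$ cells of level $m$, and $w_m/w_k\le2^{k-m}$ because $A_m\ge A_k$. Thus
$$
|H_k\cap H_m|\le|H_k|\,(p_m+2^{k-m+1}).
$$
Take sums and unions over $k_0\le k\le k_1$, and put $P=\sum p_k$. By the Cauchy--Schwarz inequality,
$$
\Big|\bigcup H_k\Big|\ge\frac{(\sum|H_k|)^2}{\sum_{k,m}|H_k\cap H_m|}\ge\frac{|I|^2P^2(1+o(1))}{|I|(P^2+5P)}\longrightarrow|I|\qquad(k_1\to\infty).
$$
This holds for every large $k_0$. Hence almost every $y\in I$ lies in infinitely many $H_k$, and for such $y$ we have $y^2\in\cE(\hQ,-\epsilon^2\eta)$. As $I$ is arbitrary, (ii) follows.
\end{proof}

\section{Appendix}

\begin{lemma}\label{kernel}
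There is an absolute constant $C$ such that, for every $n\ge3$, some trigonometric polynomial $K_n(x)=1+2\sum_{j=1}^nc_j\cos jx$ with $|c_j|\le3$ satisfies $K_n(x)\le0$ whenever $\dist(x,2\pi\Z)\ge C/n$.
\end{lemma}

\begin{lemma}\label{normal}
There are absolute constants $c_0>0$ and $A_0$ with the following property. Let $A\ge A_0$, let $\hat\mu$ be a function of one $N(\mu,1)$ observation with values in $[-2A,2A]$, and let $R(\mu)=E_\mu(\hat\mu-\mu)^2$. Then $R>1-11/A^2$ on some subinterval of $[-2A,2A]$ of length $c_0/\sqrt{\log A}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{kernel}]
Let $m=\lfloor(n+1)/2\rfloor$, and let $S$ be the Jackson kernel, that is, the multiple of $(\sin(mx/2)/\sin(x/2))^4$ with mean $1$. It has degree $2m-2\le n-1$, and $0\le S(x)\le C\min(m,m^{-3}x^{-4})$ on $[-\pi,\pi]$. So $b=\langle(1-\cos x)S\rangle$ satisfies $0<b\le C/n^2$. Take
$$
K_n(x)=\Big(2-\frac{1-\cos x}{b}\Big)S(x).
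$$
It is even, of degree at most $n$ and of mean $1$. We have $|c_j|\le\langle|K_n|\rangle\le3$, and $K_n(x)\le0$ as soon as $1-\cos x\ge2b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{normal}]
The van Trees inequality~\cite{GL} states that $\int R\,p\ge1/(1+\int p'^2/p)$ for every compactly supported $C^1$ probability density $p$. Apply it to all translates of the density $A^{-1}\cos^2(\pi\mu/(2A))$ on $[-A,A]$, whose Fisher information is $\pi^2/A^2$. Average over the translation with the standard normal density $\varphi$. This gives $\mu_0\in[-A,A]$ with $\int R(\mu_0+u)\varphi(u)\,du\ge1-10/A^2$. Hence
$$
f(u)=\big(R(\mu_0+u)-1+11/A^2\big)\varphi(u)\qquad\text{satisfies}\qquad\|f\|_1\ge\int f\ge A^{-2}.
$$

Let $H(z)=e^{-z^2}$. Since $2\pi\varphi(x-u)\varphi(u)=e^{-x^2/4}H(u-x/2)$, we have
$$
f(u)=\frac1{2\pi}\int e^{-x^2/4}\,(P_xH)(u-x/2)\,dx,
$$
where $P_x(z)=(\hat\mu(\mu_0+x)-\mu_0-x/2-z)^2-1+11/A^2$. The function $P_xH$ is a linear combination of $H,H',H''$ with coefficients $O(A^2+x^2)$. The orthogonality relations of the Hermite polynomials and the Cauchy--Schwarz inequality give $\|H^{(j)}\|_1\le\sqrt{\pi2^jj!}$. Therefore, with $C$ absolute,
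$$
\|f^{(m)}\|_1\le CA^2\sqrt{2^m(m+2)!}\qquad\text{for all }m.
$$
The Kolmogorov--Stein inequality~\cite{Stein} states that $\|f'\|_1\le\frac\pi2\|f\|_1^{1-1/m}\|f^{(m)}\|_1^{1/m}$ on $\R$, for $m\ge2$. With $m=\lceil\log A\rceil$ and $\|f\|_1\ge A^{-2}$, it yields
$$
\|f'\|_1\le C_1\sqrt{\log A}\ \|f\|_1
$$
for an absolute constant $C_1$.

Let $c_0=1/(4C_1)$ and $w=c_0/\sqrt{\log A}$. For $A$ large we have $w\le1$ and $\int_{|u|>A-1}|f|\le A^{-2}/2$. Suppose that $f$ takes a nonpositive value on every closed subinterval of $[-A,A]$ of length $w$. Then $f_+(u)\le\int_u^{u+w}|f'|$ for $|u|\le A-1$, and so
$$
\frac{\|f\|_1+A^{-2}}2\le\int f_+\le w\|f'\|_1+\frac{A^{-2}}2\le\frac{\|f\|_1}4+\frac{A^{-2}}2 .
$$
This contradicts $\|f\|_1>0$. Thus $f>0$ on a subinterval of $[-A,A]$ of length $w$, and its translate by $\mu_0$ is the required interval.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bha} Bhattacharyya, A. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8 (1946), 1--14.

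\bibitem{Bickel} Bickel, P. J. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9 (1981), 1301--1309.

\bibitem{BLZ} Brown, L. D., Low, M. G., and Zhao, L. H. Superefficiency in nonparametric function estimation. \emph{Ann. Statist.} 25 (1997), 2607--2625.

\bibitem{But} Butucea, C. Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35 (2007), 1907--1930.

\bibitem{BM} Butucea, C., and Meziani, K. Quadratic functional estimation in inverse problems. arXiv:0902.2309 (2009); \emph{Stat. Methodol.} 8 (2011), 31--41. We refer to the arXiv version.

\bibitem{CL} Cai, T. T., and Low, M. G. Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33 (2005), 2930--2956.

\bibitem{DN} Donoho, D. L., and Nussbaum, M. Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity} 6 (1990), 290--323.

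\bibitem{Fal} Falconer, K. \emph{Fractal Geometry: Mathematical Foundations and Applications}. Wiley, 1990.

\bibitem{Fan} Fan, J. On the estimation of quadratic functionals. \emph{Ann. Statist.} 19 (1991), 1273--1294.

\bibitem{GS} Ghosh, J. K., and Sinha, B. K. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.} 9 (1981), 1334--1338.

\bibitem{GL} Gill, R. D., and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{Har} Harman, G. \emph{Metric Number Theory}. Oxford University Press, 1998.

\bibitem{HL} Hodges, J. L., and Lehmann, E. L. Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951), 13--22.

\bibitem{Jan} Janson, S. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

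\bibitem{Kroll} Kroll, M. Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. arXiv:1805.04345.

\bibitem{LM} Laurent, B., and Massart, P. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28 (2000), 1302--1338.

\bibitem{LeCam} Le Cam, L. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1 (1953), 277--330.

\bibitem{Levit} Levit, B. Y. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25 (1980), 552--568.

\bibitem{SJ} Schluttenhofer, S., and Johannes, J. Minimax testing and quadratic functional estimation for circular convolution. arXiv:2004.12714.

\bibitem{Stein} Stein, E. M. Functions of exponential type. \emph{Ann. of Math.} 65 (1957), 582--592.

\bibitem{Vovk} Vovk, V. Superefficiency from the vantage point of computability. \emph{Statist. Sci.} 24 (2009), 73--86.

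\end{thebibliography}

\end{document}
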